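# An Infeasible Start Method that Solves Semidefinite Programs Without Forming the Schur Complement

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interior point methods for a semidefinite program with $m$ linearly independent constraints on $n\times n$ matrices generate a Schur complement matrix. For dense data this takes $O(mn^3+m^2n^2)$ operations each time. We present a randomized infeasible start method which never generates it. If an optimal pair with duality gap zero lies in a given bounded region, the method finds an $\epsilon$-solution with high probability. It reads the constraints only through $\tilde O(\sqrt{m+n})$ *sweeps*, each of which is one matrix-vector type pass over the data.

With classical matrix multiplication the total work is $\tilde O(m^3+n^{3/2}(m+n)^2)$. For $m=\Theta(n)$ this is $\tilde O(n^{3.5})$, less than the order $n^4$ operations used to generate one Schur complement. For $m=O(n)$, $N$ nonzeros and matrix multiplication exponent $\omega$, the work is $\tilde O(\sqrt n\,(N+n^\omega))$. We also prove that any method which reads the constraints only through sweeps needs $\Omega(\sqrt m)$ of them at inverse polynomial accuracy. Our sweep count is thus optimal up to logarithms for $m\ge n$.

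Operations are counted in exact real arithmetic. The notation $\tilde O$ hides factors polylogarithmic in the dimensions, $1/\epsilon$, the size of the region, and the size and conditioning of the data.

**Key words:** Semidefinite programming, Interior point methods, Infeasible start, Predictor corrector method, Schur complement, Randomized preconditioning.

**Abbreviated title:** Semidefinite programming without the Schur complement

# 1 Introduction

We study the primal and dual semidefinite programs

$$\text{minimize } C\bullet X\quad\text{subject to}\quad \mathcal AX=b,\quad X\succeq0, \tag{1}$$

$$\text{maximize } b^Ty\quad\text{subject to}\quad \mathcal A^*y+S=C,\quad S\succeq0. \tag{2}$$

Here $A\bullet B=\operatorname{tr}(A^TB)$, $\mathcal AX=(A_i\bullet X)_{i=1}^m$ and $\mathcal A^*y=\sum_iy_iA_i$. The matrices $C,A_1,\dots,A_m$ are symmetric of order $n$. The $A_i$ are linearly independent and have $N$ nonzero entries in all. An *$\epsilon$-solution* is a triple $(X,y,S)$ with $X,S\succeq0$ and

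$$X\bullet S\le\epsilon,\qquad \|\mathcal AX-b\|_2\le\epsilon,\qquad \|\mathcal A^*y+S-C\|_F\le\epsilon .$$

Lin and Saigal [13] gave a predictor corrector method which starts at $X=S=\rho I$. It either finds an $\epsilon$-solution or shows that no optimal pair with duality gap zero lies in

$$\{(X,S):\ 0\preceq X\preceq\rho I,\ \ 0\preceq S\preceq\rho I\}. \tag{3}$$

They observed [13, Section 6.6] that for $m\simeq n$ the dominant cost is to generate the Schur complement $[A_i\bullet(S^{-1}A_jX)]$. This takes order $n^4$ multiplications, while its inversion takes only $n^3$. They proposed sparsity and iterative solution as directions for future work. We show that the generation cost can be removed from the complexity of the problem.

A *sweep* is one evaluation of one of the three maps

$$X\mapsto\mathcal AX,\qquad y\mapsto\mathcal A^*y,\qquad v\mapsto[A_1v,\dots,A_mv]\quad(v\in\mathbb R^n).$$

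It costs $O(N+mn+n^2)$ operations. We count real arithmetic operations, square roots, comparisons and random samples at unit cost. Let $\omega\in(2,3]$ be such that matrices of order $n$ are multiplied in $O(n^\omega)$ operations. Classical multiplication has $\omega=3$.

For $W\succ0$ let $H(W)=[A_i\bullet(WA_jW)]_{i,j=1}^m$. We suppose that a number

$$\kappa\ \ge\ \max\{2,\ m,\ n,\ \rho,\ 1/\rho,\ 1/\epsilon,\ \|b\|_2,\ \|C\|_F,\ \|H(I)\|_2,\ \|H(I)^{-1}\|_2\} \tag{4}$$

is given, and $\tilde O$ hides powers of $\log\kappa$. No interior feasible solution is assumed.

Our method returns a verified $\epsilon$-solution, or reports that (3) contains no optimal pair with duality gap zero. A false report has probability at most $1/\kappa$. The main results, Theorems 16 and 18, are as follows.

1. The method uses $\tilde O(\sqrt{m+n})$ sweeps, and $\tilde O\big(\sqrt{m+n}\,(N+n^{\omega-2}(m+n)^2)\big)$ operations in all.
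2. With classical multiplication and a suitable choice of one parameter, it uses $\tilde O(m^3+n^{3/2}(m+n)^2)$ operations. For $m\ge n^{3/2}$ this is, up to logarithms, the cost of one Gaussian elimination of order $m$.
3. Every method restricted to sweeps needs $\Omega(\sqrt m)$ of them when $\epsilon$ is of order $m^{-5}$.

We compare these with earlier bounds. The cutting plane method of Lee, Sidford and Wong [12] uses $\tilde O(m)$ sweeps. With classical multiplication it uses $\tilde O(mn^3+m^2n^2)$ operations, which is also the cost of generating one Schur complement. We know of no earlier bound below $n^4$ for $m=\Theta(n)$ in that model. The bound in item 2 is polynomially smaller than $mn^3+m^2n^2$ whenever $n^{1/2+c}\le m\le n^{2-c}$ for a fixed $c>0$.

Other recent bounds rest on fast matrix multiplication. They include those of Jiang et al. [8], Huang et al. [7], and Song and Zhang [21, 22]. Take $m=\Theta(n)$ and the exponent $9/4$ of [17], and ignore arbitrarily small terms in exponents. Then [22], under somewhat different regularity assumptions, obtains $n^{13/4}$ for dense data. For sparse data it obtains

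$$\min\{n^{151/52}+n^{87/52}N^{8/13}+n^{21/26}N,\ \ n^{313/108}+n^{97/108}N\}.$$

Item 1 gives $n^{11/4}+n^{1/2}N$. This improves the sparse bound for every $N$, and the dense bound when $N\le n^{11/4-c}$. For fully dense data with fast multiplication, the bound of [22] remains better than ours. Formulas which use sparsity to generate the Schur complement exactly go back to Fujisawa, Kojima and Nakata [6].

The proof has two parts. For $W,W'\succ0$ let

$$d(W,W')=\sum_{j=1}^n|\log\lambda_j(W^{-1}W')|. \tag{5}$$

This measures how many rank one changes by a constant factor lead from $W$ to $W'$. While a short step method halves the duality gap, the usual estimates allow its scaling matrix to travel a distance of order $n$. The first part of the proof is a method which halves the gap in $O(\log 2n)$ rounds, in each of which the scaling travels at most $\sqrt n$. The second part is a preconditioner which is built from $\tilde O(\sqrt m)$ sweeps and then kept valid with $\tilde O(1)$ sweeps per unit of distance.

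Both parts use known ideas.

- The residual map in the first part is that of Douglas–Rachford splitting [15], applied to a barrier problem as in [14] and written with the smoothing function of [4].
- Alternating inexpensive iterations with rescaling is the principle of [18].
- Our proximity measure is the divergence used by Permenter [19]. Song and Zhang [22] use the same quantity to count directions of large change.
- Lazy low rank updates of the scaling appear in [8].
- Treating heavy directions exactly and sampling the rest is the idea of [16]. The matrix which identifies these directions occurs in the barriers of [2, 21].
- Amsel et al. [1] show that $\tilde O(\sqrt m)$ matrix-vector products suffice to fit a matrix from a known $m$-dimensional family, and [21] estimates Hessians by Gaussian sketches. For a single fixed scaling, our preconditioner is close in spirit to these.
- We halve a regularization parameter as in [9], and hide the solver's randomness by noise as in [11]. A similar comparison with an ideal run is made in [22].

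The main new steps are the $\sqrt n$ bound on the motion of the scaling, and the maintenance of one sketch along that motion with few sweeps.

Section 2 states the method and Section 3 collects basic results. Section 4 analyzes one round, and Section 5 proves convergence. Section 6 gives the linear solver, the bound on the total work and the lower bound. Section 7 concludes.

# 2 The Method

For $0<\theta\le1$ put

$$\mu=\theta\rho^2,\qquad b_\theta=b+\theta(\rho\mathcal AI-b),\qquad C_\theta=C+\theta(\rho I-C).$$

The method keeps a nonsingular matrix $T$ and works in the variables

$$\tilde X=T^{-1}XT^{-T}/\sqrt\mu,\qquad \tilde S=T^TST/\sqrt\mu .$$

The corresponding data are $\tilde A_i=T^TA_iT$, $\tilde b=b_\theta/\sqrt\mu$ and $\tilde C=T^TC_\theta T/\sqrt\mu$. The $\tilde A_i$ are never formed. Each of the maps $\tilde{\mathcal A}$ and $\tilde{\mathcal A}^*$ is applied by one sweep and two matrix products.

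Scalar functions act on symmetric matrices through their eigenvalues. Let $\phi(z)=(z+\sqrt{z^2+4})/2$, so that $\phi(z)\phi(-z)=1$ and $\phi(z)-\phi(-z)=z$. For a symmetric $Y$ define the *residual*

$$r(Y)=\phi(-Y)-\tilde C-\tilde{\mathcal A}^*w, \tag{6}$$

where $w$ solves

$$H(TT^T)\,w=g,\qquad g=\tilde{\mathcal A}\big(\phi(Y)+\phi(-Y)-\tilde C\big)-\tilde b. \tag{7}$$

We write $\hat r(Y)$ for the residual as computed from an approximate solution of (7).

**Step 0** Set $\theta=1$, $W=I$, $h=32\sqrt n$, $\eta=10^{-8}/n$ and
$$\Delta=\max\{n\rho^2,\ \|\rho\mathcal AI-b\|_2,\ \|\rho I-C\|_F\}.$$

**Step 1** If $\theta\Delta\le\epsilon/2$, go to Step 7. Otherwise halve $\theta$, perform $\lceil\log_4(1000n)\rceil$ rounds, and repeat Step 1. A *round* consists of Steps 2–6.

**Step 2** Factor $W=TT^T$. Set $Z=0$, $\bar W=0$ and $\sigma=0$.

**Step 3** Predictor Step: Compute $a=\|\hat r(Z)\|_F$ and set
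$$\alpha=\min\Big\{1,\ \frac h{8(a+1)}\Big\}.$$

**Step 4** Corrector Step: Let $f$ be the continuous function which is the identity on $[-h,h]$ and has slope $\alpha/(\alpha+6)$ elsewhere. Let $J$ be the inverse of $z\mapsto z+f(z)/\alpha$. Starting from $Y_0=Z$, compute

$$Y_{l+1}=J\big(Y_l+\hat r(Y_l)+Z/\alpha\big) \tag{8}$$

until $\|Y_{l+1}-Y_l\|_F\le20\eta$. Set $Y=Y_{l+1}$ and $Z^+=f(Y)$. Add $\alpha T\phi(Y)T^T$ to $\bar W$, and add $\alpha$ to $\sigma$.

**Step 5** Rescaling Step: Write $Z^+=\sum_jz_jv_jv_j^T$ with orthonormal $v_j$. Put
$$e_j=\max\{|z_j|-h,0\},\qquad t_j=\frac{2h}{2h-e_j},$$
and replace $Z$ and $T$ by

$$\sum_j\big(z_j-\operatorname{sign}(z_j)e_j\big)v_jv_j^T\qquad\text{and}\qquad T\sum_jt_j^{\operatorname{sign}(z_j)/2}v_jv_j^T .$$

**Step 6** If $\sigma<24h$, go to Step 3. Otherwise set $W=\bar W/\sigma$ and end the round.

**Step 7** Factor $W=TT^T$, and compute $\hat r=\hat r(0)$ together with its vector $w$. Return

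$$X=\sqrt\mu\,T(I+\hat r)T^T,\qquad y=-\sqrt\mu\,w,\qquad S=\sqrt\mu\,T^{-T}(I-\hat r)T^{-1}.$$

One execution of Steps 3–5 is an *iteration*. As in [13], the predictor and the correctors of an iteration share one coefficient matrix. Here that matrix changes only along directions in which $Z^+$ has left $[-h,h]$.

To evaluate (8), we replace the argument of $J$ by a nearby matrix with a known eigendecomposition (Lemma 3). We regard this perturbation as part of the error in $\hat r(Y_l)$. All other matrix functions in the method then use eigenvectors which are already known.

# 3 Basic Results

We collect the facts about matrices that we need.

**Lemma 1** *Let all difference quotients of $\chi:\mathbb R\to\mathbb R$ lie in $[\ell_1,\ell_2]$, where $\ell_1\ge0$. For symmetric $A$ and $B$,*

$$(\chi(A)-\chi(B))\bullet(A-B)\ge\ell_1\|A-B\|_F^2,\qquad \|\chi(A)-\chi(B)\|_F\le\ell_2\|A-B\|_F .$$

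**Proof:** Let $(a_j,u_j)$ and $(b_k,v_k)$ be orthonormal eigenpairs of $A$ and $B$. In the orthonormal basis $u_jv_k^T$, the coordinates of $A-B$ are $(a_j-b_k)u_j^Tv_k$. Those of $\chi(A)-\chi(B)$ are $(\chi(a_j)-\chi(b_k))u_j^Tv_k$. Compare them term by term. ∎

**Lemma 2** *The function $d$ of (5) satisfies the triangle inequality. If $0\prec W\preceq\gamma W'$, then $H(W)\preceq\gamma^2H(W')$.*

**Proof:** By eigenvalue interlacing,

$$\sum_j\max\{\log\lambda_j(W^{-1}W'),0\}=\max_V\big[\log\det(V^TW'V)-\log\det(V^TWV)\big].$$

Here $V$ ranges over matrices with $n$ rows and independent columns, including the empty matrix. The right side satisfies the triangle inequality. Adding the same expression with $W$ and $W'$ exchanged gives $d$.

For the second claim let $A=\mathcal A^*y$. Then
$$\operatorname{tr}(AWAW)\le\gamma\operatorname{tr}(AW'AW)\le\gamma^2\operatorname{tr}(AW'AW').\qquad ∎$$

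**Lemma 3** *Given a symmetric $M$ of order $n$ and $0<\delta<1/2$, one can compute an orthogonal $V$ and a diagonal $\Lambda$ with $\|M-V\Lambda V^T\|_2\le\delta\|M\|_2$ in $O(n^\omega\log^{O(1)}(n/\delta))$ operations.*

**Proof:** Sobczyk [20] proves this with $\|V^TV-I\|_2\le\delta$ in place of exact orthogonality. Apply that result with $\delta$ divided by a polynomial in $n$. Then orthonormalize $V$ by a Cholesky factorization of $V^TV$, which costs $O(n^\omega)$. ∎

**Lemma 4** *For every $p$ and $0<\delta<1/2$ there is a random matrix $\Omega$ with $p$ columns, $O(m\log(m/\delta))$ rows and $O(\log(m/\delta))$ nonzeros per column, with the following property. For each fixed $p\times m$ matrix $M$, with probability at least $1-\delta$,*

$$\tfrac34M^TM\preceq M^T\Omega^T\Omega M\preceq\tfrac54M^TM .$$

**Proof:** This is the sparse subspace embedding theorem of Cohen [5]. ∎

**Lemma 5** *Let $Y$ be a $p_1\times p_2$ matrix with centered, jointly Gaussian entries. Suppose $\|\mathbb E\,YY^T\|_2\le v$ and $\|\mathbb E\,Y^TY\|_2\le s$, where $0<s\le v$. For $0<\delta<1/2$ there is an integer*

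$$k=O\Big(\frac vs\log^2\frac{(p_1+p_2)v}{s\delta}\Big),$$

*depending only on $p_1+p_2$, $v/s$ and $\delta$, with the following property. With probability at least $1-\delta$, the mean of $k$ independent copies of $Y^TY$ is within $s/8$ of $\mathbb E\,Y^TY$ in the 2-norm.*

**Proof:** Scale so that $s=1$. Put $\delta_1=\min\{\delta/(2k),1/800\}$ and $L=2v\log((p_1+p_2)/\delta_1)$. The Gaussian series inequality [23, Theorem 1.5] gives

$$\Pr\{\|Y\|_2^2>L\}\le(p_1+p_2)e^{-L/(2v)}=\delta_1 .$$

Let $\bar Y$ equal $Y$ if $\|Y\|_2^2\le L$, and zero otherwise. With probability at least $1-\delta/2$, this changes none of the $k$ copies.

For a unit vector $x$ we have $\mathbb E\|Yx\|_2^4\le3$. Hence, by Cauchy–Schwarz,
$$\|\mathbb E\,Y^TY-\mathbb E\,\bar Y^T\bar Y\|_2\le\sqrt{3\delta_1}\le1/16 .$$

The matrix $\bar Y^T\bar Y-\mathbb E\,\bar Y^T\bar Y$ has norm at most $L$, and its expected square has norm at most $L$. By the matrix Bernstein inequality [23, Theorem 1.4], the mean of $k$ copies has norm above $1/16$ with probability at most $2p_2e^{-k/(600L)}$. This is at most $\delta/2$ for a $k$ of the stated size. ∎

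# 4 Analysis and Convergence of Method

Throughout this section we assume that (3) contains an optimal pair $(X^\circ,S^\circ)$ with $X^\circ\bullet S^\circ=0$. We also assume that every computed residual satisfies $\|\hat r(Y)-r(Y)\|_F\le\eta$.

The matrices $\theta\rho I+(1-\theta)X^\circ$ and $\theta\rho I+(1-\theta)S^\circ$ are positive definite and feasible for the data $(b_\theta,C_\theta)$. So these data have a unique feasible pair $X_\theta,S_\theta\succ0$ with $X_\theta S_\theta=\mu I$; see [10]. Let $W_\theta=X_\theta/\sqrt\mu$, and measure the proximity of a scaling $W\succ0$ by

$$\beta_\theta(W)=\frac{X_\theta\bullet W^{-1}+S_\theta\bullet W}{\sqrt\mu}-2n=\sum_j(\lambda_j+\lambda_j^{-1}-2). \tag{9}$$

Here the $\lambda_j$ are the eigenvalues of $W^{-1}W_\theta$. The function $\beta_\theta$ is nonnegative and convex, and $\beta_1(I)=0$.

**Lemma 6** *For $0<\theta\le1$:*

1. $\operatorname{tr}X_\theta+\operatorname{tr}S_\theta\le3n\rho$.
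2. *If $\beta_\theta(W)\le1/100$, then $\beta_{\theta/2}(W)\le4n$.*

**Proof:** Part 1 is the argument of [13, Theorem 14]. Let $\bar X=\theta\rho I+(1-\theta)X^\circ$ and $\bar S=\theta\rho I+(1-\theta)S^\circ$. Then $(X_\theta-\bar X)\bullet(S_\theta-\bar S)=0$, so

$$\theta\rho(\operatorname{tr}X_\theta+\operatorname{tr}S_\theta)\le X_\theta\bullet\bar S+\bar X\bullet S_\theta=n\mu+\bar X\bullet\bar S\le3n\theta\rho^2 .$$

For part 2 let $\theta'=\theta/2$ and

$$X'=X_{\theta'}+\theta'(\rho I-X^\circ),\qquad S'=S_{\theta'}+\theta'(\rho I-S^\circ).$$

This pair is feasible for $(b_\theta,C_\theta)$. Also $X_{\theta'}\preceq X'\preceq X_{\theta'}+\theta'\rho I$, and likewise for $S'$. By orthogonality and part 1,

$$X_\theta\bullet S_{\theta'}+X_{\theta'}\bullet S_\theta\le X_\theta\bullet S'+X'\bullet S_\theta=n\mu+X'\bullet S'\le(2+1+3+\theta')\,n\theta'\rho^2 .$$

Thus $\beta_{\theta'}(W_\theta)+2n\le6.5n/\sqrt2$. By (9), the hypothesis implies $W_\theta/1.11\preceq W\preceq1.11W_\theta$. Therefore
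$$\beta_{\theta'}(W)+2n\le1.11\cdot6.5n/\sqrt2<6n.\qquad ∎$$

Now fix $\theta$ and write $\beta=\beta_\theta$. Let $X^*$ and $S^*$ denote $X_\theta$ and $S_\theta$ in the current scaled variables, and let $Z^*=X^*-S^*$. These matrices change when $T$ does. They always satisfy

$$X^*=\phi(Z^*),\qquad S^*=\phi(-Z^*)=(X^*)^{-1},\qquad \beta(TT^T)=\operatorname{tr}X^*+\operatorname{tr}S^*-2n .$$

**Lemma 7** *For fixed $T$, the maps $Y\mapsto r(Y)$ and $Y\mapsto Y+r(Y)$ are nonexpansive in the Frobenius norm, and $(r(Y)-r(Y'))\bullet(Y-Y')\le0$. Moreover $r(Z^*)=0$, and*

$$r(Y)\bullet(Y-Z^*)=-\|r(Y)\|_F^2-\beta(T\phi(Y)T^T). \tag{10}$$

**Proof:** Let $\mathcal P=\tilde{\mathcal A}^*H(TT^T)^{-1}\tilde{\mathcal A}$ be the orthogonal projector onto the span of the $\tilde A_i$. We have $\tilde{\mathcal A}X^*=\tilde b$, and $S^*-\tilde C$ lies in this span. So (6) and (7) give

$$r(Y)=-\mathcal P(\phi(Y)-X^*)+(I-\mathcal P)(\phi(-Y)-S^*).$$

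In particular $r(Z^*)=0$. Let $\Delta X=\phi(Y)-\phi(Y')$ and $\Delta S=\phi(-Y)-\phi(-Y')$. Then $Y-Y'=\Delta X-\Delta S$, and expanding gives

$$(r(Y)-r(Y'))\bullet(Y-Y')=-\|r(Y)-r(Y')\|_F^2+\Delta X\bullet\Delta S .$$

Here
$$\Delta X\bullet\Delta S=2n-\phi(Y)\bullet\phi(Y')^{-1}-\phi(Y')\bullet\phi(Y)^{-1}\le0 .$$
This proves the stated inequality. Cauchy–Schwarz shows that $r$ is nonexpansive. Expanding $\|Y-Y'+r(Y)-r(Y')\|_F^2$ shows the same for $Y+r(Y)$. Taking $Y'=Z^*$ gives (10). ∎

The next lemma shows that the corrector computes an implicit step of bounded length. Note that $\|Z\|_2\le h$ at the start of every iteration.

**Lemma 8** *Step 4 stops after $O(\log((a+1)/\eta))$ evaluations of the residual. Let $U=(Z^+-Z)/\alpha$. Then:*

1. $\|U-r(Y)\|_F\le21\eta$.
2. $\|Y-Z\|_F\le7(a+1)$ *and* $\|Z^+-Z\|_F\le h$. *In particular $0\le e_j\le h$ in Step 5.*
3. *If $\alpha<1$, then* $\alpha\|r(Y)\|_F^2\ge n/16$.

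**Proof:** The slopes of $f/\alpha$ are at least $1/7$, so $J$ has Lipschitz constant at most $7/8$. Let $\delta_l=\|Y_{l+1}-Y_l\|_F$. Lemmas 1 and 7 give $\delta_{l+1}\le\frac78(\delta_l+2\eta)$, a recursion with fixed point $14\eta$. Since $J(Z+Z/\alpha)=Z$, we have $\delta_0\le a+2\eta$. This bounds the number of evaluations.

At the last one, (8) reads $U=Y_l+\hat r(Y_l)-Y$. As $Y\mapsto Y+r(Y)$ is nonexpansive, part 1 follows.

Since $f(Z)=Z$, Lemma 1 gives

$$U\bullet(Y-Z)\ge\tfrac17\|Y-Z\|_F^2. \tag{11}$$

By part 1 and Lemma 7, the left side is at most $(\|r(Z)\|_F+21\eta)\|Y-Z\|_F$. Hence $\|Y-Z\|_F\le7(a+22\eta)$, and

$$\|U\|_F\le\|r(Z)\|_F+\|Y-Z\|_F+21\eta\le8(a+1).$$

By the choice of $\alpha$, this proves part 2.

Inequality (11) also gives $\|Y-Z\|_F\le7(\|r(Y)\|_F+21\eta)$. Therefore

$$a\le\eta+\|r(Y)\|_F+\|Y-Z\|_F\le8\|r(Y)\|_F+1 .$$

If $\alpha<1$, then $a+1>h/8\ge4$, so $\|r(Y)\|_F\ge(a+1)/16$. Thus
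$$\alpha\|r(Y)\|_F^2\ge h(a+1)/2^{11}\ge h^2/2^{14}=n/16.\qquad ∎$$

We measure progress by the potential

$$\Psi=\|Z\|_F^2-2Z\bullet Z^*+6h\,\beta(TT^T). \tag{12}$$

It is affine in $(X^*,S^*)$. Hence only the diagonal entries of $X^*$ and $S^*$ in an eigenbasis of $Z$ enter, although these matrices need not commute with $Z$.

**Proposition 9** *At the start of each iteration, $\Psi\ge3h\,\beta(TT^T)\ge0$. Let $\hat W=T\phi(Y)T^T$ be the matrix accumulated in Step 4, and let $\Psi'$ be the potential after Step 5. Then $\Psi'\ge0$ and*

$$\Psi'\le\Psi-2\alpha\|r(Y)\|_F^2-\alpha\beta(\hat W)-h\sum_je_j+42\alpha\eta\|Y-Z^*\|_F. \tag{13}$$

**Proof:** For an eigenpair $(z,v)$ of $Z$ with $\|v\|_2=1$, let $x=v^TX^*v$ and $s=v^TS^*v$. Then $xs\ge1$. The potential is the sum, over an orthonormal eigenbasis, of

$$\psi(z,x,s)=z^2-2z(x-s)+6h(x+s-2).$$

Put $p=x+s-2\ge0$. Then $|x-s|\le\sqrt{p^2+4p}\le p+2\sqrt p$. For $|z|\le h$ it follows that $2|z||x-s|\le2hp+z^2+4p$. So $\psi\ge(4h-4)p\ge3hp$, which proves the lower bounds.

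Next replace $Z$ by $Z^+$ with $T$ fixed. The potential changes by

$$\|Z^+-Z^*\|_F^2-\|Z-Z^*\|_F^2\le2\alpha\,U\bullet(Z^+-Z^*).$$

Let $\chi(z)=\operatorname{sign}(z)\max\{|z|-h,0\}$. By the definition of $f$,

$$Y=Z^++\frac6\alpha\,\chi(Z^+). \tag{14}$$

Since $\chi(Z)=0$, Lemma 1 gives $U\bullet\chi(Z^+)\ge0$. Thus $U\bullet(Z^+-Z^*)\le U\bullet(Y-Z^*)$. By (10) and Lemma 8, the change is at most

$$-2\alpha\|r(Y)\|_F^2-2\alpha\beta(\hat W)+42\alpha\eta\|Y-Z^*\|_F. \tag{15}$$

It remains to account for Step 5. Take $x_j$ and $s_j$ as above in the eigenbasis $v_j$ of $Z^+$. Let $\zeta_j$ be the corresponding eigenvalues of $Y$. Then

$$\beta(\hat W)=\sum_j\beta_j,\qquad \beta_j=\phi(\zeta_j)s_j+\phi(-\zeta_j)x_j-2\ge0 .$$

Step 5 does not change the summands $\psi$ with $e_j=0$.

Suppose $z_j=h+e$ with $e>0$, and drop the index $j$ from $x_j,s_j,t_j$. Step 5 changes $(h+e,x,s)$ into $(h,x/t,ts)$. We have $4h/t=4h-2e$ and $t-1\le e/h$. So the terms in $x$ cancel, and

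$$\psi(h,x/t,ts)-\psi(h+e,x,s)=-2he-e^2+\big(8h(t-1)-2e\big)s\le-2he+6es .$$

If $s<2/h$, then $6es\le he$. If $s\ge2/h$, we use $\phi(\zeta_j)\ge\zeta_j\ge h+6e/\alpha$, which follows from (14). It gives

$$\alpha\beta_j\ge(\alpha h+6e)s-2\alpha\ge6es .$$

In both cases the summand changes by at most $-he_j+\alpha\beta_j$.

The case $z_j<-h$ is the same with $x$ and $s$ exchanged. Summing over $j$ and adding (15) proves (13). ∎

**Proposition 10** *Suppose a round starts with $\beta_0=\beta(W)\le4n$. Then:*

1. *It has at most $225h$ iterations, each with $O(\log 2n)$ evaluations of the residual.*
2. *Throughout the round, $\beta(TT^T)\le9n$.*
3. *The distances $d$ between successive values of $TT^T$ sum to at most $\sqrt n$.*
4. *It ends with $\beta(W)\le\beta_0/4+10^{-3}$.*

**Proof:** Initially $\Psi=6h\beta_0$. Suppose that $\beta(TT^T)\le9n$ at the start of each iteration so far. Then $\|Z\|_F\le32n$ and $\|Z^*\|_F\le11n$. Lemma 7 gives $a\le43n+1$, and Lemma 8 gives $\|Y-Z^*\|_F\le400n$. So the last term of (13) is at most $\alpha/1000$.

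We always have $\sigma\le25h$. Summing (13) over the iterations so far gives

$$\Psi+\sum_{\text{iterations}}\Big(2\alpha\|r(Y)\|_F^2+\alpha\beta(\hat W)+h\sum_je_j\Big)\le6h\beta_0+\frac\sigma{1000}\le25hn. \tag{16}$$

By Proposition 9, the next iteration starts with $\beta(TT^T)\le25n/3$. Part 2 follows by induction.

There are at most $25h$ iterations with $\alpha=1$. By Lemma 8, each other iteration contributes at least $n/8$ to (16), so there are at most $200h$ of them. Together with $a\le43n+1$, this proves part 1.

Step 5 moves $TT^T$ by the distance $\sum_j\log t_j\le\sum_je_j/h$. By (16), the total is at most $25n/h\le\sqrt n$. This proves part 3.

Finally, convexity of $\beta$ and (16) give

$$\beta(\bar W/\sigma)\le\frac1\sigma\sum\alpha\beta(\hat W)\le\frac{6h\beta_0}{24h}+\frac1{1000}.\qquad ∎$$

# 5 Main Convergence Theorem

We can now prove convergence for any sufficiently accurate solver of (7).

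**Theorem 11** *There is an absolute constant $c_0$ with the following property. Suppose that (3) contains an optimal pair with duality gap zero, and that every system (7) is solved with Euclidean error at most $\kappa^{-c_0}$. Then the method returns an $\epsilon$-solution after $O(\log^2\kappa)$ rounds.*

*Each round solves $O(\sqrt n\log 2n)$ systems, whose scalings $TT^T$ form a path of $d$-length at most $\sqrt n$. For every system, the norms of $TT^T$, $(TT^T)^{-1}$ and $g$ are at most $\kappa^{c_0}$. Up to any given system, these bounds require only the accuracy of the earlier solutions.*

**Proof:** By (4) we have $\Delta\le\kappa^{O(1)}$. So $\theta$ is halved $O(\log\kappa)$ times, and $\theta\ge\kappa^{-O(1)}$ throughout.

Assume first that all residuals have error at most $\eta$. Initially $\beta_1(W)=0$. If $\beta_\theta(W)\le1/100$, then Lemma 6 gives $\beta\le4n$ after $\theta$ is halved. By Proposition 10, the following $\lceil\log_4(1000n)\rceil$ rounds reduce this to at most $\frac4{1000}+\frac4{3000}<\frac1{100}$. Hence Proposition 10 applies to every round.

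By Lemma 6, $W_\theta$ and $W_\theta^{-1}$ have norm at most $3n/\sqrt\theta$. Since $\beta(TT^T)\le9n$, (9) shows that $TT^T$ and its inverse have norm at most $33n^2/\sqrt\theta$. The recursion for $\delta_l$ in Lemma 8 shows that all $Y_l$ have norm $O(n)$. So $\|g\|_2$ and $\|H(TT^T)\|_2$ are at most $\kappa^{O(1)}$.

An error $\Delta w$ in (7) changes (6) by at most $\|H(TT^T)\|_2^{1/2}\|\Delta w\|_2$. For large $c_0$ this is at most $\eta/2$. Lemma 3 keeps the diagonalization error below $\eta/2$ at cost $\tilde O(n^\omega)$. The assumption on the residuals therefore holds, by induction over the systems.

In Step 7 we have $\beta=\beta(W)\le1/100$. The eigenvalues of $Z^*$ are $\lambda_j-\lambda_j^{-1}$, with $\lambda_j$ as in (9). Hence

$$\|r(0)\|_F^2\le\|Z^*\|_F^2\le\beta(\beta+4)<0.041 .$$

So $\|\hat r\|_F<1$ and $X,S\succ0$. From (6) and (7),

$$X\bullet S=\mu(n-\|\hat r\|_F^2),\qquad \mathcal A^*y+S=C_\theta,\qquad \mathcal AX-b_\theta=\sqrt\mu\,(g-H(W)w).$$

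For large $c_0$ the last vector has norm at most $\epsilon/2$. Since $\theta\Delta\le\epsilon/2$, the output is an $\epsilon$-solution. ∎

# 6 An Implementation

## 6.1 Introduction

We now solve the systems of one round without generating their matrices. The solver receives up to $q$ *requests* $(W_j,g_j)$, one at a time. Each request may depend on the earlier answers. An answer $w_j$ is *accurate* if $\|w_j-H(W_j)^{-1}g_j\|_2\le1/\kappa$.

We assume that, as long as the earlier answers are accurate,

$$\kappa^{-1}I\preceq W_j\preceq\kappa I,\qquad \|g_j\|_2\le\kappa,\qquad \sum_jd(W_{j-1},W_j)\le D. \tag{17}$$

Here $q\ge1$ and $D$ are known and at most $\kappa$. When we apply the solver, $\kappa$ will be replaced by a fixed power of itself. The solver has one parameter $\tau\in[1,n]$.

## 6.2 Algorithm

The solver keeps a nonsingular matrix $F$, an orthogonal projector $\Pi$ and a number $\lambda>0$. Write

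$$Q=I-\Pi,\qquad B_i=F^TA_iF,\qquad B(y)=\sum_iy_iB_i,\qquad K=H(FF^T)+\lambda I .$$

Thus $y^TKy=\|B(y)\|_F^2+\lambda\|y\|_2^2$. Neither $K$ nor the $B_i$ are formed.

Let $c$ be a large absolute constant, and put $\delta=\kappa^{-c}$ and $\nu=\kappa^{-2c}$. Let $k=\tilde O(\tau)$ be the number given by Lemma 5 for $n\times m$ matrices with $v=2\tau$ and $s=1$. The solver draws, once, an $n\times k$ standard Gaussian matrix $G$ and a matrix $\Omega$ from Lemma 4 with $n(n+k)$ columns.

Let $M$ be the matrix of the linear map

$$y\mapsto\operatorname{vec}\big[\,B(y)\Pi,\ \ k^{-1/2}QB(y)QG\,\big]. \tag{18}$$

The first block treats the range of $\Pi$ exactly, and the second samples the rest. The solver maintains $\Xi=\Omega M$ and the inverse of

$$P=\Xi^T\Xi+\lambda I .$$

It also keeps a saved preconditioner $P_0$, through its inverse. It uses three procedures.

**Solve.** To solve a system with matrix $K$ or $H(W_j)$ and right side $g$, run Richardson's iteration with preconditioner $P_0$ and a small constant step size. Use $O(c\log\kappa+\log(1+\|g\|_2))$ iterations. Add an independent $\mathcal N(0,\nu^2I)$ vector to the result.

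**Enlarge by $v$.** If $Qv\ne0$, put $u=Qv/\|Qv\|_2$ and replace $\Pi$ by $\Pi+uu^T$.

**Repair.** Repeat the following *test* until it ends the repair.

1. Draw a standard Gaussian $n\times n$ matrix $\Gamma$ and a standard Gaussian $m$-vector $\xi$. Solve $Kw=\mathcal A(F\Gamma F^T)+\sqrt\lambda\,\xi$, and form $(QB(w)Q)^2$.
2. Average $\tilde O(1)$ independent copies of this matrix, as many as Lemma 5 requires when $v=s$. Diagonalize the average by Lemma 3 with relative error $1/9$, and call the result $\hat R$.
3. If $\lambda_{\max}(\hat R)>\tau$, enlarge by a corresponding unit eigenvector. Otherwise set $P_0=P$ and end the repair.

The solver itself is as follows.

**Step A** Factor $W_1=FF^T$ and set $\Pi=0$. Let $\lambda_0=\kappa^{-3}$, and let $\lambda$ be the least number of the form $2^l\lambda_0$ which is at least $\kappa^3$. Set $P_0=\lambda I$. While $\lambda>\lambda_0$, halve $\lambda$ and repair.

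**Step B** On the request $(W_j,g_j)$, use Lemma 3 to obtain an eigendecomposition of $F^{-1}W_j'F^{-T}$ for some $W_j'\succ0$ with $d(W_j,W_j')\le\log2$.

**Step C** While $F^{-1}W_j'F^{-T}$ has an eigenvalue outside $[1/4,4]$, with unit eigenvector $v$, do the following. Enlarge by $v$. Replace $F$ by $F(I+\gamma vv^T)$, where $\gamma=1$ if the eigenvalue exceeds $4$ and $\gamma=-1/2$ otherwise. Then repair.

**Step D** Solve $H(W_j)w=g_j$, return the result, and go to Step B.

A halving of $\lambda$, or a replacement of $F$ in Step C, is called a *move*.

## 6.3 Analysis of the Algorithm

The quality of the sample in (18) is governed by the $n\times n$ matrix

$$R=\sum_{i,j}(K^{-1})_{ij}\,QB_iQB_jQ=\mathbb E\,(QB(w)Q)^2,\qquad w\sim\mathcal N(0,K^{-1}).$$

**Lemma 12** *Let $F,\Pi,\lambda$ be fixed independently of $G$ and $\Omega$, and suppose $\|R\|_2\le2\tau$. With probability at least $1-2\delta$,*

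$$K/8\preceq P\preceq2K. \tag{19}$$

**Proof:** Let $D_i=\sum_j(K^{-1/2})_{ji}QB_jQ$. For a standard Gaussian $n$-vector $x$, let $Y=[D_1x,\dots,D_mx]$. Then

$$\mathbb E\,YY^T=\sum_iD_i^2=R,\qquad \mathbb E\,Y^TY=[D_i\bullet D_j]\preceq I .$$

Apply Lemma 5, taking the columns of $G$ as the copies of $x$. With probability at least $1-\delta$, for all $y$,

$$\Big|\,\tfrac1k\|QB(y)QG\|_F^2-\|QB(y)Q\|_F^2\Big|\le\tfrac18\,y^TKy .$$

For a symmetric $B$, the sum $\|B\Pi\|_F^2+\|QBQ\|_F^2$ omits only one of two off-diagonal blocks of equal norm. It therefore lies between $\frac12\|B\|_F^2$ and $\|B\|_F^2$. Hence $\frac38K\preceq M^TM+\lambda I\preceq\frac98K$, and Lemma 4 gives (19). ∎

A move may create many new heavy directions. The next lemma bounds their total number, independently of the number of moves.

**Lemma 13** *Under (17) there are $O(D+q+\log\kappa)$ moves, and $\|K\|_2\le\kappa^{O(1)}$ throughout. The number of enlargements whose vector $u$ satisfies $u^TRu\ge\tau/3$ is $O((m/\tau)\log\kappa)$.*

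**Proof:** A move in Step C brings one eigenvalue of $F^{-1}W_j'F^{-T}$ closer to $1$ by a factor $4$. It leaves the other eigenvalues and all eigenvectors unchanged. So it lowers $d(FF^T,W_j')$ by $\log4$. By Lemma 2, there are at most $(D+2q\log2)/\log4$ such moves.

After each request, $W_j/8\preceq FF^T\preceq8W_j$. During the next request the relative eigenvalues only approach $1$. Thus $FF^T$ and its inverse always have norm $\kappa^{O(1)}$, and so does $K$.

Now let $L=[(QB_iQ)\bullet(QB_jQ)]+\lambda_0I$. Then $\lambda_0I\preceq L\preceq K$. A move does not change $L$, because $Qv=0$ when $F$ is replaced.

Consider an enlargement, with $Q'=Q-uu^T$. For a symmetric $B$,

$$\|QBQ\|_F^2-\|Q'BQ'\|_F^2=2\|QBu\|_2^2-(u^TBu)^2\ge\|QBu\|_2^2 .$$

So the new matrix $L'$ satisfies $L-L'\succeq[u^TB_iQB_ju]\succeq0$. By concavity of $\log\det$,

$$\log\det L-\log\det L'\ge\operatorname{tr}\big(L^{-1}(L-L')\big)\ge\operatorname{tr}\big(K^{-1}[u^TB_iQB_ju]\big)=u^TRu .$$

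Thus $\log\det L$ never increases. Its total decrease is $O(m\log\kappa)$, and the last claim follows. ∎

Lemma 12 requires independence, whereas the solver's decisions are computed with the help of $G$ and $\Omega$. The noise added in Solve removes this difficulty.

**Proposition 14** *Under (17), with probability at least $1-1/\kappa$, all answers are accurate, there are $\tilde O(m/\tau+D+q)$ moves, enlargements and solves, and each solve has $\tilde O(1)$ Richardson iterations.*

**Proof:** Consider an *ideal run*, in which Solve adds its noise to the exact solution. The requests, answers and states $(F,\Pi,\lambda)$ of this run are independent of $(G,\Omega)$.

In a test of the ideal run, the right side has covariance $K$. So $w$ is centered Gaussian with covariance $\Sigma=K^{-1}+\nu^2I$. For large $c$, Lemma 13 gives $K^{-1}\preceq\Sigma\preceq2K^{-1}$. Hence $R'=\mathbb E\,(QB(w)Q)^2$ satisfies $R\preceq R'\preceq2R$. By Lemmas 5 and 3, with conditional probability at least $1-\delta$,

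$$\|\hat R-R'\|_2\le\|R'\|_2/4. \tag{20}$$

Suppose (20) holds. Then $\|R'\|_2\le\frac43\lambda_{\max}(\hat R)$. If the test ends the repair, it follows that $\|R\|_2\le2\tau$. Otherwise its eigenvector $v$ satisfies $v^TR'v\ge\frac23\lambda_{\max}(\hat R)>2\tau/3$. Since $R=QRQ$, the enlargement then has $u^TRu\ge v^TRv\ge\tau/3$.

We say that the ideal run *fails* if one of the following occurs:

- a test violates (20);
- a standard Gaussian vector or matrix drawn in a test or a solve has Euclidean norm above $\kappa^c$;
- (19) is false at the end of a repair.

Until the first failure, each answer has error at most $\nu\kappa^c\le1/\kappa$, so (17) holds. Lemma 13 then gives the stated counts.

Each failure of the first two kinds has probability at most $\delta$. For the third kind, condition on the states of the ideal run and apply Lemma 12. Thus the probability of a failure is $\tilde O(m/\tau+D+q)\,\delta$.

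Now couple the actual and ideal runs, using the same $G$ and $\Omega$. Suppose they have agreed so far and no failure has occurred. At the start $K/2\preceq P_0\preceq K$, and after each repair $P_0$ satisfies (19). By Lemma 2, a move changes $K$ by a factor of at most $16$. In Step D we have $H(W_j)/64\preceq K\preceq65H(W_j)$.

So the matrix of the next solve is within an absolute constant factor of $P_0$. Richardson's iteration therefore converges at a constant linear rate, and its result is within $\kappa^{-3c}$ of the exact solution.

The outputs of this solve in the two runs are Gaussian with covariance $\nu^2I$, and their means differ by at most $\kappa^{-3c}$. Their total variation distance is at most $\kappa^{-3c}/\nu=\delta$. They can thus be coupled to agree except with probability $\delta$.

Summing over the solves, the two runs agree and do not fail, except with probability $\tilde O(m/\tau+D+q)\,\kappa^{-c}$. The hidden factor is polynomial in $c\log\kappa$. So this probability is at most $1/\kappa$ when $c$ is large. ∎

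## 6.4 Implementation Issues

It remains to maintain $\Xi$ and $P^{-1}$ without storing $M$.

**Proposition 15** *On the event of Proposition 14, the solver uses $\tilde O(\tau+m/\tau+D+q)$ sweeps and*

$$\tilde O\big(\tau(m+n)n^{\omega-1}+(m/\tau+D+q)(m+n)^2n^{\omega-2}\big)$$

*other operations.*

**Proof:** Put $\mathcal T=(m+n)^2n^{\omega-2}$. By splitting into blocks, a matrix product with one dimension $\tilde O(n)$ and the other two $\tilde O(m+n)$ costs $\tilde O(\mathcal T)$.

For a vector $u$, the matrix

$$V_u=[B_1u,\dots,B_mu]=F^T[A_1Fu,\dots,A_mFu]$$

costs one sweep and $O((m+n)n^{\omega-1})$ other operations. Initially $\Pi=0$, and the nonzero blocks of $M$ are the matrices $k^{-1/2}V_x$ for the columns $x$ of $G$. Multiplying one block by the corresponding $n$ sparse columns of $\Omega$ costs $\tilde O(mn)$. The initial $\Xi$ thus accounts for the terms in $\tau$.

Next consider how (18) changes. In an enlargement, with $z=B(y)u$, the two blocks change by

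$$zu^T\qquad\text{and}\qquad-k^{-1/2}\big(u\,(Qz)^TG+Q'z\,u^TG\big).$$

When $F$ is replaced, with $z=B(y)v$, the second block is unchanged. The first changes by

$$\gamma\,v(\Pi z)^T+\gamma\,zv^T+\gamma^2(v^Tz)\,vv^T .$$

In each case $M$ changes by $\Phi V$, where $V$ is $V_u$ or $V_v$, and $\Phi$ is a known linear map on $\mathbb R^n$.

The map $\Phi$ is a sum of $O(1)$ maps of the form $z\mapsto a(Ez)^T$ or $z\mapsto(Ez)a^T$. Here $a$ is a known vector and $E$ is a known matrix with dimensions $\tilde O(n)$. The matrix of $x\mapsto\Omega\operatorname{vec}(ax^T)$, or of $x\mapsto\Omega\operatorname{vec}(xa^T)$, is assembled in one pass over the $\tilde O(n^2)$ nonzeros of $\Omega$. Hence $\Omega\Phi$ and $\Xi'=\Xi+(\Omega\Phi)V$ cost $\tilde O(\mathcal T)$.

Moreover,

$$P'-P=V^T\big((\Omega\Phi)^T\Xi\big)+\big(\Xi'^T\,\Omega\Phi\big)V$$

is a factored update of rank at most $2n$. Both $P$ and $P'$ are positive definite, so the Woodbury formula gives $P'^{-1}$ at cost $\tilde O(\mathcal T)$.

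When $\lambda$ is halved we recompute $P^{-1}$, at cost $\tilde O(m^\omega)$. This happens $O(\log\kappa)$ times. Since $\tau\le n$, we have $m^\omega\le(1+m/\tau)\mathcal T$.

A Richardson iteration needs two sweeps and $O(n^\omega+m^2)$ other operations. Apart from solves, each test and each Step B needs $\tilde O(1)$ sweeps and $\tilde O(n^\omega)$ other operations. The counts of Proposition 14 complete the proof. ∎

## 6.5 The Total Work

**Theorem 16** *Let the $A_i$ be linearly independent, and let $\kappa$ satisfy (4). There is a randomized algorithm which either returns an $\epsilon$-solution, or reports that (3) contains no optimal pair with duality gap zero. If such a pair exists, it returns an $\epsilon$-solution with probability at least $1-1/\kappa$. It can be run so as always to meet either one of the following bounds.*

1. *It uses $\tilde O(\sqrt{m+n})$ sweeps and no other access to the $A_i$, and its total number of operations is*
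$$\tilde O\big(\sqrt{m+n}\,(N+n^{\omega-2}(m+n)^2)\big).$$
2. *With classical matrix multiplication, its total number of operations is*
$$\tilde O\big(m^3+n^{3/2}(m+n)^2\big).$$

**Proof:** Run the method of Section 2 with a fresh solver for each round and for Step 7. Give the solvers a sufficiently large fixed power of $\kappa$ as their size parameter.

Suppose the optimal pair exists. By Theorem 11, (17) holds with $q=\tilde O(\sqrt n)$ and $D=\sqrt n$, and there are $\tilde O(1)$ solvers. By Proposition 14, all of them succeed with probability at least $1-1/\kappa$. The output is then an $\epsilon$-solution. Outside the solvers, each request costs $O(1)$ sweeps and $\tilde O(n^\omega)$ other operations.

For part 1 take $\tau=\sqrt m$ in Proposition 15. This is allowed because $m\le n^2$.

For $m\le n$, part 2 follows from part 1, since $N\le mn^2$. For $m>n$ take $\tau=\min\{n,m/\sqrt n\}$, so that $m/\tau=\max\{m/n,\sqrt n\}$. With $\omega=3$ the total, including the sweeps, is

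$$\tilde O\big(\tau mn^2+(m/\tau+\sqrt n)\,m^2n\big)=\tilde O(m^2n^{3/2}+m^3).$$

Finally, check the output: test that $\|\hat r\|_F<1$ and that the three inequalities defining an $\epsilon$-solution hold. Stop and make the negative report if this check fails, if an operation is undefined, or if the run exceeds the bounds just proved. ∎

The solver also applies to the Newton systems of [13] themselves, at any distance from the central path.

**Corollary 17** *Let $\kappa$ satisfy (4), let $\kappa^{-1}I\preceq X,S\preceq\kappa I$, and let $\|g\|_2\le\kappa$. With probability at least $1-1/\kappa$, the system*

$$\sum_jA_i\bullet(S^{-1}A_jX)\,w_j=g_i,\qquad i=1,\dots,m,$$

*can be solved to error $1/\kappa$ with $\tilde O(\sqrt m)$ sweeps and $\tilde O(\sqrt m\,(m+n)^2n^{\omega-2})$ other operations.*

**Proof:** Put

$$\hat A_i=\begin{bmatrix}0&A_i\\A_i&0\end{bmatrix},\qquad W=\begin{bmatrix}X&0\\0&S^{-1}\end{bmatrix}.$$

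Then $\hat A_i\bullet(W\hat A_jW)=2A_i\bullet(S^{-1}A_jX)$. A sweep over the $\hat A_i$ needs at most two sweeps over the $A_i$. Apply Propositions 14 and 15 with $q=1$, $D=0$, $\tau=\sqrt m$, and $2\kappa$ in place of $\kappa$. ∎

## 6.6 A Lower Bound

We use two facts about a standard Gaussian $m\times m$ matrix $\Gamma$. The first is that, for $0<t\le1$,

$$t/2\le\Pr\{\sigma_{\min}(\Gamma)\le t\}\le m^{3/2}t. \tag{21}$$

Indeed, the distance of each column from the span of the others is distributed as $|\mathcal N(0,1)|$. The least of these distances lies between $\sigma_{\min}(\Gamma)$ and $\sqrt m\,\sigma_{\min}(\Gamma)$.

The second is the conditional Wishart lemma of Braverman, Hazan, Simchowitz and Woodworth [3]. Suppose a deterministic algorithm adaptively multiplies $\Gamma\Gamma^T$ by $l<m$ vectors. Then there is a matrix $\Theta$ with $\lambda_{\min}(\Gamma\Gamma^T)\le\lambda_{\min}(\Theta)$ whose law, given the queries and answers, is that of $\Gamma'\Gamma'^T$. Here $\Gamma'$ is a standard Gaussian matrix of order $m-l$.

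**Theorem 18** *Let $3\le m\le n(n+1)/2$, $\rho=2$, $\epsilon=10^{-3}m^{-5}$ and $\kappa=n+10^4m^6$. Consider a randomized algorithm which is given $b$ and $C$, and accesses the $A_i$ only through at most $q$ sweeps. Suppose it finds an $\epsilon$-solution with probability at least $1/2$ on every instance which satisfies (4) and has an optimal pair with duality gap zero in (3). Then*

$$q\ge\frac{m-2}{\sqrt{2m}+1}.$$

**Proof:** Let $p$ be the least integer with $p(p+1)/2\ge m$. Then $p\le n$ and $p\le\sqrt{2m}+1$. Choose orthonormal symmetric matrices $E_1,\dots,E_m$ supported on the leading $p\times p$ block, and write $\mathcal EX=(E_j\bullet X)_j$. Let $e\in\mathbb R^m$ be a fixed unit vector, and set

$$M=\Gamma\Gamma^T,\qquad \gamma=\frac1{100m^3},\qquad A_i=\sum_jM_{ij}E_j,\qquad b=M\mathcal EI+\gamma e,\qquad C=0 .$$

We have $\mathcal AX=M\mathcal EX$ and $\mathcal A^*y=\mathcal E^*My$. The matrix $[A_1v,\dots,A_mv]$ has at most $p$ nonzero rows, and each is the product of $M$ with a known vector. So a sweep can be simulated by $p$ products with $M$.

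By (21) and Markov's inequality, with probability at least $4/5$ we have $\gamma I\preceq M\preceq10m^2I$. On this event (4) holds. Also $X^\circ=I+\gamma\mathcal E^*M^{-1}e$ and $S^\circ=0$ form an optimal pair in (3) with duality gap zero.

If the algorithm succeeds on this event, then $x=\mathcal E(X-I)/\gamma$ satisfies

$$\|Mx-e\|_2\le\epsilon/\gamma,\qquad \|x\|_2\le2/\gamma. \tag{22}$$

Fix the algorithm's random choices so that (22) has probability at least $2/5$ over $\Gamma$. Whether (22) holds is determined by $qp+2$ products with $M$, counting $M\mathcal EI$ and $Mx$.

Suppose that $qp+2<m$. By the conditional Wishart lemma and (21), for $0<t\le1$,

$$\Pr\{\text{(22) holds and }\lambda_{\min}(M)\le t^2\}\ge t/5 .$$

On this event, a unit eigenvector $u$ for $\lambda_{\min}(M)$ satisfies $|u^Te|\le(\epsilon+2t^2)/\gamma$.

Unconditionally, $u$ is uniform on the sphere up to sign, and is independent of the eigenvalues of $M$. For $m\ge3$ we have $\Pr\{|u^Te|\le a\}\le a\sqrt m$. Using (21) again,

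$$t/5\le m^{3/2}t\cdot\sqrt m\,(\epsilon+2t^2)/\gamma .$$

Divide by $t$ and let $t\to0$. This gives $\epsilon\ge1/(500m^5)$, a contradiction. Hence $qp+2\ge m$. ∎

# 7 Conclusions and Future Work

The generation of the Schur complement, which Lin and Saigal identified as the bottleneck of their method, is not a necessary cost of semidefinite programming. When an optimal pair with duality gap zero lies in their search region, $\tilde O(\sqrt{m+n})$ sweeps over the constraints suffice. For $m\ge n$ this number cannot be improved by more than logarithmic factors. For dense problems with $m=\Theta(n)$ and classical multiplication, the whole problem is solved in $\tilde O(n^{3.5})$ operations.

Several questions remain.

- For $m\ll n$ there is a gap between our $\tilde O(\sqrt n)$ sweeps and the lower bound $\Omega(\sqrt m)$. The barrier of [21] may help to close it.
- The lower bound concerns sweeps only, and is not a lower bound on arithmetic.
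- We have not analyzed rounding errors or bit complexity.
- The constants are large and we report no computational experiments, so the practical value of the method and of Corollary 17 is untested.
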